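\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dw}{\,\frac{d\omega}{2\pi}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Es}{E_{\mathrm{stat}}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Dynamical Synapses Achieve Bayes-Optimal Tracking of Gaussian Motion at Weak Noise:\\ Depression, Facilitation and Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short-term depression (STD) makes a continuous attractor neural network (CANN) more mobile, and short-term facilitation (STF) makes it more stable. It has been proposed that the brain weights the two according to the task. We determine which weighting is optimal for following a moving stimulus. We consider a ring network whose synapses have finitely many time constants, a Gaussian stimulus with stationary increments, and input noise whose spatial covariance is proportional to the recurrent interaction. All results concern a limit of fast neural signaling, weak plasticity and input, and small noise and stimulus increments. We prove that networks with both STD and STF track every such stimulus arbitrarily nearly as well as the ideal Bayesian observer. STD alone does so if and only if the \emph{velocity} of the stimulus is a superposition of white noise and Ornstein--Uhlenbeck processes. STF alone does so if and only if its \emph{position} is a superposition of Brownian motion and Ornstein--Uhlenbeck processes. For monotone velocity spectra, plasticity of the wrong type never improves on the best network with static synapses. Where STF is optimal, it lowers the error variance by at most $20\%$, and this bound is sharp, whereas the gain from STD is unbounded. Finally, the instability that sets the bump in spontaneous motion always costs accuracy in tracking. For velocities with finitely many Ornstein--Uhlenbeck components, it is nevertheless necessary for optimal prediction exactly when the horizon exceeds an explicit, possibly infinite, threshold.
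\end{abstract}

\section{Introduction}

The efficacy of a cortical synapse depends on the recent activity of the pre-synaptic neuron. This short-term plasticity (STP) comprises depression (STD) and facilitation (STF) (Tsodyks, Pawelzik, and Markram 1998), and a single connection often shows several components with different time constants (Varela et al.\ 1997). A natural question is which computation a given mixture of components is suited to.

Fung, Wong, Wang, and Wu (2012) approached this question with continuous attractor neural networks (CANNs), which encode a stimulus by the position of a bump of activity. They found that STF reduces the fluctuations of the bump but slows it down, and that STD speeds it up, to the point where it moves spontaneously and runs ahead of the stimulus. They drew two proposals from this. The first is that STD and STF should be weighted according to the computational task. The second is that spontaneous motion is tied to the ability to predict. Later work related the onset of motion to the sign of the tracking lag (Fung, Wong, and Wu 2012; Fung, Wong, Mao, and Wu 2015) and computed the effect of STP on the drift and diffusion of the bump (Seeholzer, Deger, and Gerstner 2019).

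These results do not yet show that STP makes a better decoder. A network with static synapses can also trade speed against noise, simply by changing the strength of its input. To assess the two proposals, one has to compare a network with STP with the \emph{best} static network, and with the best decoder of any kind.

Comparisons with the ideal observer are known in other settings. CANNs can decode a fixed stimulus efficiently (Deneve, Latham, and Pouget 1999). They can approximate Bayesian filters when the motion model is built into the connections or supplied by a velocity signal (Deneve, Duhamel, and Pouget 2007; Wilson and Finkel 2009; Kutschireiter et al.\ 2023). A single depressing synapse can approximate the optimal estimator of the pre-synaptic potential (Pfister, Dayan, and Lengyel 2010), and STF in a ring network has been related to inference across trials (Kilpatrick 2018). To our knowledge, the stimuli for which STD or STF makes a CANN optimal have not been identified.

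In the present study we identify them, for Gaussian stimuli with stationary increments. We use a noise model under which the bump reads out the sufficient statistic of its input, and we work in a limit of fast signaling, weak plasticity and input, and weak noise. Within this setting the answer is a necessary and sufficient condition for each type of plasticity. It rests on a correspondence between synapses and stimuli: every network carries an implicit velocity spectrum, to which each depressing component adds a Lorentzian term and from which each facilitating component subtracts one, as long as the components are of one type and the bump does not move by itself. For fractional Brownian motion, the dividing line between STF and STD is the Hurst exponent $1/2$.

Section 2 specifies the model. Section 3 reduces the nonlinear network to a linear filter, with an error bound, and bounds the performance of all decoders. Section 4 characterizes the stimuli for which STD or STF is optimal. Section 5 measures the gain over static synapses, and Section 6 treats prediction and spontaneous motion. Section 7 discusses the results and their limits. The longer proofs are in the appendices.

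\section{Models and Methods}

Neurons are labeled by their preferred stimulus $x$ on the ring $\T=\R/L\mathbb{Z}$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\T)$ and $*$ for convolution. In rescaled units, the interaction and the firing rate are
\begin{equation}
J(x)=\sum_{l\in\mathbb Z}\frac{e^{-(x+lL)^2/2a^2}}{a\sqrt{2\pi}},\qquad
r[u]=\frac{u^2}{1+k\langle u,u\rangle}.
\end{equation}
Without STP or input, the current $u$ follows the vector field $\cF(u)=-u+J*r[u]$. We fix $0<k<1/(8a\sqrt{2\pi})$ and take $L$ large enough for the following lemma, proved in Appendix A.

\begin{lemma}\label{lem:bump}
For all sufficiently large $L$ there is a smooth, even, positive, non-constant $U$ with $\cF(U)=0$. On $H^1(\T)$, the operator $\cL=D\cF(U)$ has the simple eigenvalue $0$, with eigenfunction $U'$, and the rest of its spectrum has negative real part.
\end{lemma}

The bump $U$ is exponentially close to the usual profile proportional to $e^{-x^2/4a^2}$. We set $R=r[U]$, so that $U=J*R$, and write $U_z=U(\cdot-z)$, and likewise for other functions. We also set
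\begin{equation}
\nu=\langle R',U'\rangle>0,\qquad \psi=R'/\nu,\qquad \mu=\langle\psi,RU'\rangle>0 .
\end{equation}

Time is measured on the scale of STP, and the neural time constant is $\tau_s=\varepsilon$. The synapses have $n\ge0$ components $f_j(x,t)$ with distinct recovery rates $\lambda_j>0$. The network obeys
\begin{align}
\varepsilon\,du&=\big[-u+J*(q\,r[u])\big]dt+\varepsilon A\,dY,\qquad q=\prod_{j=1}^n(1+f_j),\label{eq:u}\\
\partial_tf_j&=-\lambda_jf_j+\varepsilon\,\gamma_j(f)\,r[u],\label{eq:f}
\end{align}
where $A>0$ is the gain of the input $Y$, and
\[
\gamma_j(f)=\begin{cases}
\alpha_j(f_{\max}-f_j)&\text{for a facilitating component},\\
-\beta_j(1+f_j)\prod_{l\ \mathrm{facilitating}}(1+f_l)&\text{for a depressing component},
\end{cases}
\]
with $\alpha_j,\beta_j,f_{\max}>0$. With one component of each type, these are the equations of Fung, Wong, Wang, and Wu (2012), whose depression variable is $p=1+f_j$. We have taken the strength of STP to be of order $\varepsilon$, which is the order at which spontaneous motion sets in. We put
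\[
\kappa_j=\gamma_j(0),\qquad c_j=\mu\kappa_j/\lambda_j .
\]
Thus $c_j>0$ for STF and $c_j<0$ for STD. By a \emph{network} we mean a choice of $n$, $A$ and the pairs $(\lambda_j,c_j)$. It is \emph{depressing} if all $c_j<0$ and \emph{facilitating} if all $c_j>0$. A \emph{static} network has $n=0$ and counts as both.

The stimulus is at $z_0(t)=\eta\zeta(t)$, and the input is
\begin{equation}\label{eq:Y}
dY=U_{z_0(t)}\,dt+\eta\,dW,\qquad \mathbb E\,W(x,t)W(x',t)=\nu t\,J(x-x'),
\end{equation}
where $W$ is a Wiener process independent of $\zeta$. The process $\zeta$ is centered and Gaussian, with stationary increments, $\zeta(0)=0$, and
\[
\mathbb E\,\zeta(t)^2=\int|e^{i\omega t}-1|^2\,\frac{S(\omega)}{\omega^2}\dw .
\]
Frequency integrals run over $\R$. The \emph{velocity spectrum} $S$ is even and non-negative, and is identified up to null sets. We assume throughout that $S\neq0$ and that $\int S(\omega)(1+|\omega|)^{\gamma-2}d\omega<\infty$ for some $\gamma>0$, so that $\zeta$ has continuous paths.

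The network starts from $u=U$ and $f_j=\varepsilon\kappa_jR/\lambda_j$. For small $\varepsilon$ the solution exists for all time, because each $f_j$ stays in $[-1,0]$ or $[0,f_{\max}]$ and $\int r[u]\le1/k$. The decoded position $\hat z(t)$ is obtained by template matching: it is the local maximizer of $z\mapsto\langle u(t),R_z\rangle$ that starts at $0$, followed continuously on $\R$. The \emph{weak-noise limit} is
\begin{equation}\label{eq:limit}
\eta\to0,\qquad \varepsilon/\eta\to0,\qquad \eta\log(1/\varepsilon)\to0,
\end{equation}
with the network and $S$ fixed. An example is $\varepsilon=\eta^2$.

The task is to estimate $z_0(t+\delta)$ at time $t$. We speak of \emph{tracking} if $\delta=0$ and of \emph{prediction} if $\delta>0$. Let $\cH$ be the Hardy space of Laplace transforms of real functions in $L^2[0,\infty)$. For $H\in\cH$, define
\begin{equation}\label{eq:E}
E_\delta(H)=\int\Big[|H(i\omega)|^2+|e^{i\omega\delta}-H(i\omega)|^2\frac{S(\omega)}{\omega^2}\Big]\dw,
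\qquad E_\delta^*=\inf_{H\in\cH}E_\delta(H).
\end{equation}
The first term is the transmitted noise, and the second is the error in following the stimulus.

\section{The Decoding Error of CANNs with STP}

\subsection{From the Network to a Linear Filter}

We associate with a network the functions
\begin{equation}\label{eq:Z}
Z(s)=\frac1A\Big(1+\sum_{j=1}^n\frac{c_j}{s+\lambda_j}\Big),\qquad H_Z(s)=\frac1{1+sZ(s)} .
\end{equation}
The network is \emph{stable} if all zeros of $1+sZ$ have negative real part. Facilitating networks are stable, since for them $\Re(1+sZ)>0$ when $\Re s\ge0$. The function $H_Z$ is the transfer function of the linear system
\begin{equation}\label{eq:lin}
d\theta=\Big[A(\zeta-\theta)-\sum_jc_je_j\Big]dt+A\,dB,\qquad de_j=d\theta-\lambda_je_j\,dt,
\end{equation}
started from $0$. Here $e_j$ is the distance from the $j$th synaptic trace to the bump.

\begin{theorem}\label{thm:red}
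For each stable network and each $S$ there are $C,c>0$ with the following property. Suppose that $T\ge1$, $\varepsilon\le c$ and $\Delta:=\varepsilon+\eta^2\log(T/\varepsilon)\le c\eta$. Then there is a standard Brownian motion $B$, independent of $\zeta$, such that with probability at least $1-\varepsilon$,
\[
\sup_{t\le T}|\hat z(t)-\eta\theta(t)|\le C\Delta .
\]
In the limit \eqref{eq:limit} followed by $t\to\infty$, the error $[\hat z(t)-z_0(t+\delta)]/\eta$ converges in law to $N(0,E_\delta(H_Z))$.
\end{theorem}

The proof is in Appendix B, apart from the evaluation of the variance, which is in Appendix C. It makes the projection onto the position mode (Fung, Wong, and Wu 2010) rigorous by means of a phase map, in the manner of Katzenberger (1991); see Inglis and MacLaurin (2016) for related methods in neural fields. The bound is $o(\eta)$ up to times $\exp[o(1/\eta)]$, so the stimulus need not stay near its starting point.

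\subsection{The Ideal Observer}

The next theorem, proved in Appendix C, applies to nonlinear decoders that see the whole input and know the model.

\begin{theorem}\label{thm:ideal}
Let $\tilde z_\eta(t)\in\T$ be any measurable function of $(Y(s))_{s\le t}$. For all $\delta\ge0$ and $x>0$,
\[
\limsup_{t\to\infty}\ \limsup_{\eta\to0}\ \mathbb P\big(\operatorname{dist}(\tilde z_\eta(t),z_0(t+\delta))\le x\eta\big)\le\mathbb P\big(|N(0,E^*_\delta)|\le x\big).
\]
\end{theorem}

A stable network with $E_\delta(H_Z)=E_\delta^*$ is therefore an ideal observer in the weak-noise limit, at every error tolerance simultaneously.

\subsection{Three Contributions to the Tracking Error}

We define the \emph{implicit spectrum} $S_Z$ of a network by
\begin{equation}\label{eq:SZ}
\Psi(s)=s+\frac1{Z(s)},\qquad S_Z(\omega)=|\Psi(i\omega)|^2-\omega^2 .
\end{equation}
A static network has $S_Z=A^2$, the velocity spectrum of a Brownian motion. With $\varphi(x)=x-1-\log x\ge0$, put
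\begin{equation}
I=\int\log\Big(1+\frac{S}{\omega^2}\Big)\dw,\qquad
\cD(\hat S)=\int\varphi\Big(\frac{\omega^2+S}{\omega^2+\hat S}\Big)\dw .
\end{equation}

\begin{lemma}\label{lem:dec}
Every $H\in\cH$ has $E_0(H)\ge I$. Let $Z$ be any real rational function with $0<Z(\infty)<\infty$ such that all poles of $H_Z$ have negative real part. Then, counting multiplicities,
\begin{equation}\label{eq:dec}
E_0(H_Z)=I+\cD(S_Z)+2\sum_{Z(z)=0,\ \Re z>0}\Re z .
\end{equation}
\end{lemma}

The ingredients of this lemma are classical. The first term is the filtering error of Yovits and Jackson (1955), the second is the divergence of Itakura and Saito (1968), and the third comes from Bode's integral (Freudenberg and Looze 1985). Appendix C contains a short proof. For a CANN, the three terms are the unavoidable error, the mismatch between synapses and stimulus, and the cost of spontaneous motion.

\section{Optimal Decoding in CANNs with STD or STF}

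\subsection{Finitely Many Time Scales: The Exact Solution}

We begin with spectra of the form
\begin{equation}\label{eq:fin}
S(\omega)=\sigma^2+\sum_{j=1}^n\frac{m_j}{\omega^2+\rho_j^2}>0\quad\text{for all }\omega\in\R,
\end{equation}
with distinct $\rho_j>0$ and real $m_j\ne0$. The even polynomial $(\omega^2+S)\prod_j(\omega^2+\rho_j^2)$ is positive on $\R$. Factorizing it gives a unique real rational function
\begin{equation}\label{eq:Psi}
\Psi(s)=s+b+\sum_{j=1}^n\frac{w_j}{s+\rho_j}
\end{equation}
with all zeros in $\Re s<0$ and $|\Psi(i\omega)|^2=\omega^2+S(\omega)$. We define
\begin{equation}\label{eq:ell}
\ell(t)=b+\sum_j\frac{w_j}{\rho_j}(1-e^{-\rho_jt}),\qquad
g_\delta(s)=\ell(\delta)+\sum_j\frac{w_je^{-\rho_j\delta}}{s+\rho_j},
\end{equation}
\begin{equation}\label{eq:Zd}
Z_\delta(s)=\frac1{g_\delta(s)}\Big[1-\sum_j\frac{w_j(1-e^{-\rho_j\delta})}{\rho_j(s+\rho_j)}\Big].
\end{equation}

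\begin{theorem}\label{thm:exact}
Let $S$ have the form \eqref{eq:fin} with all $m_j$ of the same sign, and let $\delta\ge0$. Then $Z_\delta$ is the function \eqref{eq:Z} of a stable network with $n$ components, and $E_\delta(H_{Z_\delta})=E_\delta^*$. This network is depressing if the $m_j$ are positive and facilitating if they are negative. For $\delta=0$ its implicit spectrum is $S$, and the zeros of $Z_0$ are the points $-\rho_j$.
\end{theorem}

The proof is in Appendix D. The optimal filter itself is that of Wiener (1949). What the theorem adds is that, at every horizon, the filter is realized with real recovery rates and with synapses of a single type. The preservation of signs under spectral factorization has precedents in work on L\'evy processes (Rogers 1983) and on reflection-positive Gaussian processes (Okabe 1986).

For tracking with $n=1$, the optimal parameters are
\begin{equation}
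A=\sqrt{\sigma^2+\rho^2+2b_0}-\rho,\qquad \lambda_1=\frac{b_0}{A},\qquad c_1=\rho-\lambda_1,
\qquad\text{where } b_0=\sqrt{\sigma^2\rho^2+m}.
\end{equation}

\subsection{General Stimuli: The Classification}

We call the stimulus \emph{inertial} or \emph{elastic} if, respectively,
\begin{equation}\label{eq:classes}
S(\omega)=\sigma^2+\int\frac{m(d\rho)}{\omega^2+\rho^2}
\qquad\text{or}\qquad
S(\omega)=\sigma^2+\int\frac{\omega^2\,m(d\rho)}{\omega^2+\rho^2},
\end{equation}
for some $\sigma\ge0$ and some non-negative measure $m$ on $(0,\infty)$. Apart from a Brownian part, an inertial stimulus has a velocity that is a superposition of independent Ornstein--Uhlenbeck processes. It tends to keep moving. For an elastic stimulus, it is the position that is such a superposition, and displacements tend to be undone.

A class of networks is \emph{optimal} for $S$ if the infimum of $E_0(H_Z)$ over its stable members equals $E_0^*$.

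\begin{theorem}\label{thm:class}
For every $S$ as in Section 2, $E_0^*=I$, and the following hold.
\begin{enumerate}
\item[(a)] The class of all networks is optimal.
\item[(b)] Depressing networks are optimal if and only if the stimulus is inertial.
\item[(c)] Facilitating networks are optimal if and only if the stimulus is elastic.
\item[(d)] Static networks are optimal if and only if the stimulus is a Brownian motion.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. Fractional Brownian motion with Hurst exponent $\mathsf h\in(0,1)$ has $S\propto|\omega|^{1-2\mathsf h}$. Hence STD alone is optimal for it exactly when $\mathsf h\ge1/2$, and STF alone exactly when $\mathsf h\le1/2$. If $S$ is not monotone in $|\omega|$, as for a rhythmic motion, then both types are needed.

\section{The Gain in Accuracy over Static Synapses}

Plasticity that is not optimal might still be useful. The relevant baseline is the static network with the best input gain, whose tracking error is
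\begin{equation}\label{eq:stat}
\Es=\inf_{A>0}\Big[\frac A2+\int\frac{S(\omega)}{\omega^2+A^2}\dw\Big].
\end{equation}

\begin{theorem}\label{thm:dich}
(a) Let $S$ be non-increasing in $|\omega|$. Then every facilitating network has $E_0(H_Z)\ge\Es$. If $S$ is not constant, some stable network with a single, depressing component has $E_0(H_Z)<\Es$.

(b) Let $S$ be non-decreasing in $|\omega|$. Then every stable depressing network has $E_0(H_Z)\ge\Es$. If $S$ is not constant, some network with a single, facilitating component has $E_0(H_Z)<\Es$.
\end{theorem}

In case (a), STF still averages out noise, but a static network can do at least as well by adjusting its input gain. When each type is applied to the stimuli that suit it, the two gains are of very different sizes.

\begin{theorem}\label{thm:gain}
(a) For every elastic stimulus, $E_0^*\ge\frac45\Es$. Equality holds for $S=16\omega^2/(\omega^2+9)$.

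(b) For every $S$, every facilitating network has $E_0(H_Z)\ge\frac18\Es$.

(c) For $S=1/(\omega^2+\rho^2)$, a single depressing component attains $E_0^*$, and $E_0^*/\Es\to0$ as $\rho\to0$.
\end{theorem}

Both theorems are proved in Appendix E. We have not tried to optimize the constant in (b).

\section{Prediction with Spontaneous Motion in CANNs with STD}

If the input terms are removed from \eqref{eq:lin}, the modes are $e^{st}$ with $s=0$ or $Z(s)=0$. We call a network \emph{mobile} if $Z$ has a zero with $\Re s>0$, so that the resting bump is unstable to displacement in the reduced dynamics. A mobile network can be stable once the input is present.

A depressing network is mobile exactly when $Z(0)<0$ (Appendix D). Its nonlinear reduced dynamics then has bumps traveling at constant speed (Appendix B). Since $1-H_Z(s)=sZ(0)+O(s^2)$, this is also the condition for the bump to lead a uniformly moving stimulus, in agreement with Fung, Wong, Mao, and Wu (2015). We can now say when such behavior is optimal.

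\begin{theorem}\label{thm:pred}
(a) For every $S$, a stable network with a growing mode $e^{zt}$ has $E_0(H_Z)\ge E_0^*+2\Re z$.

(b) Let $S$ have the form \eqref{eq:fin} with all $m_j>0$. The optimal network for the horizon $\delta$ is mobile if and only if
\begin{equation}\label{eq:crit}
\sum_{j=1}^n\frac{w_j}{\rho_j^2}\big(1-e^{-\rho_j\delta}\big)>1 .
\end{equation}
In that case there is a $G>0$ such that every stable network that is not mobile, with any number of components of either type, has $E_\delta(H_Z)\ge E_\delta^*+G$.
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq:dec} and $E_0^*=I$. For (b), we have $g_\delta(0)=\Psi(0)>0$, so \eqref{eq:crit} says that $Z_\delta(0)<0$. Suppose that this holds, and that stable networks with filters $H_l$ satisfy $E_\delta(H_l)\to E_\delta^*$. By \eqref{eq:pyth} below, $H_l\to H_{Z_\delta}$ in $\cH$, and hence locally uniformly in $\Re s>0$. The function $1-H_{Z_\delta}=sZ_\delta H_{Z_\delta}$ has a zero in this half-plane. By Hurwitz's theorem so does $1-H_l$ for large $l$, and these networks are mobile.
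\end{proof}

The $w_j$ are positive here, so \eqref{eq:crit} holds exactly beyond a critical horizon. That horizon is finite if and only if $\sum_jw_j/\rho_j^2>1$. For example, $S=16/(\omega^2+1)$ gives $\Psi=s+2+2/(s+1)$. Optimal tracking then uses $A=2$, $\lambda_1=2$ and $c_1=-1$, and the bump does not move by itself. Optimal prediction requires a mobile network as soon as $\delta>\log2$.

\section{Conclusions and Discussions}

We have shown that, for Gaussian stimuli in the weak-noise limit, dynamical synapses allow a CANN with symmetric baseline connections and no velocity input to approach the ideal tracker. The statistics of the stimulus are stored in the strengths and time constants of STP. This gives a precise form to the proposals of Fung, Wong, Wang, and Wu (2012), in three respects.

First, the choice between STD and STF is decided by the shape of the velocity spectrum. Multiplying $S$ by a constant, or rescaling time, does not change whether a stimulus is inertial or elastic. Thus a fast stimulus does not in itself call for STD, nor does a noisy input call for STF.

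Second, it is STD that can bring a large gain in accuracy. Once the input gain is free to adapt, STF improves the tracking error by at most a constant factor.

Third, spontaneous motion is harmful when the present position is to be estimated, but it can be indispensable when a future position is. This suggests looking for mobile networks where an inertial variable must be represented across a long delay.

The results have definite limits. The noise covariance in \eqref{eq:Y} makes the position mode read out the sufficient statistic, a matching condition of the kind used by Deneve, Latham, and Pouget (1999). With another covariance, this readout can lose information. The bound of Theorem~\ref{thm:ideal} holds for all decoders, but our statements about what one type of plasticity cannot do concern the scaling \eqref{eq:u}--\eqref{eq:f}. They do not cover STP strong enough to deform the bump. Mobility is defined through the reduced dynamics, and optimal predictors have been constructed only for the spectra of Theorem~\ref{thm:exact}. Stimuli that cross a bump width within one recovery time lead to a nonlinear problem, which remains open.

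\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\thesection-\arabic{equation}}

\stepcounter{section}
\section*{Appendix A: The Static Bump on the Ring}

We first solve $V=J*V^2$. On the line, with the unperiodized kernel $J_\infty$, a solution is $V_\infty=\sqrt2\,e^{-x^2/4a^2}$. The operator $K_\infty w=2J_\infty*(V_\infty w)$ satisfies
\[
K_\infty(V_\infty P)(x)=2V_\infty(x)\,\mathbb E\,P\big(x/2+a\xi/\sqrt2\big),\qquad \xi\sim N(0,1).
\]
It is symmetric in $L^2(V_\infty dx)$ and has a complete set of Hermite eigenfunctions, with simple eigenvalues $2^{1-l}$ and parity $(-1)^l$, $l\ge0$ (compare Fung, Wong, and Wu 2010). Let $X$ be the space with norm $\operatorname{ess\,sup}e^{|x|}|w(x)|$. On $X$ the operator $K_\infty$ is compact and has the same non-zero eigenvalues. In particular, $1-K_\infty$ is invertible on even functions.

Let $Q_\infty(v,w)=J_\infty*(vw)$. Let $Q_L(v,w)(x)=\int_{-L/2}^{L/2}J(x-y)v(y)w(y)\,dy$ for $|x|\le L/2$, and $0$ otherwise. Since $J_\infty*e^{-2|\cdot|}\le Ce^{-2|\cdot|}$, the two truncations and the periodic images each contribute $O(e^{-L/2})$ to the bilinear norm of $Q_L-Q_\infty$ on $X$. The implicit function theorem gives an even solution of $V=Q_L(V,V)$ with $\|V-V_\infty\|_X=O(e^{-L/2})$. As a function on $\T$ it solves $V=J*V^2$, so it is smooth and positive. It is non-constant for large $L$.

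The operators $K=2Q_L(V,\cdot)$ converge in norm to $K_\infty$. For large $L$, the spectrum of $K$ outside the disc of radius $3/4$ therefore consists of two simple eigenvalues. They are $2$ and $1$, with eigenfunctions $V$ and $V'$. The range of $K$ consists of smooth functions on $\T$, so the same holds on $H^1(\T)$.

Since $\langle V,V\rangle\to2a\sqrt{2\pi}$, we have $4k\langle V,V\rangle<1$ for large $L$. The equation $\chi=1+k\chi^2\langle V,V\rangle$ then has a root $\chi>2$. The function $U=\chi V$ satisfies $\cF(U)=0$, and
\[
\cL w=-w+Kw-\frac{2k}{\chi}\langle U,w\rangle U .
\]
The last term changes the eigenvalue of $K$ on $U$ from $2$ to $2/\chi<1$. It does not change the operator induced on the quotient by $U$. This proves Lemma~\ref{lem:bump}.

\stepcounter{section}
\section*{Appendix B: Reduction to the Position of the Bump}

We use the norm of $H^1(\T)$ for $u$ and $W$, and the supremum norm for $f_j$. Let $d(u)=\min_z\|u-U_z\|$. Put
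\[
M^2=K_0\log(T/\varepsilon),\qquad d_*=\varepsilon+\eta M\sqrt\varepsilon,\qquad \Delta'=\varepsilon+\eta^2M^2 .
\]
We fix $K_0$ large and then take $c$ small. The constants $C$ below do not depend on $\varepsilon,\eta,T,K_0$ or $c$. We have $M\ge1$, $\eta M\le1$ and $\Delta'\le K_0\Delta$. Both $d_*$ and $d_*^2/\varepsilon$ are at most $2\Delta'$.

Consider the event that, within $[0,T]$, the oscillation of $W$ is at most $M\sqrt\varepsilon$ on every interval of length $\varepsilon$, and that of $\zeta$ is at most $M$ on every interval of length $1$. By Fernique's theorem, stationarity of increments and a union bound, it fails with probability at most $C(T/\varepsilon)e^{-M^2/C}$. We work on this event.

\subsection*{The Shape of the Bump}

Let $\phi^\tau$ be the flow of $\cF$. By Lemma~\ref{lem:bump}, $e^{\tau\cL}$ converges in norm to a projection onto $U'$. Linearizing around the nearest $U_z$, we find $\tau_0,d_0>0$ such that $d(u)\le d_0$ implies
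\[
d(\phi^{\tau_0}u)\le\tfrac12d(u),\qquad d(\phi^\tau u)\le Cd(u)\quad(0\le\tau\le\tau_0).
\]
As long as $d(u)\le d_0$, the rate $r[u]$ is bounded, and \eqref{eq:f} gives $|f_j|\le C\varepsilon$. Equation \eqref{eq:u} then reads $du=[\varepsilon^{-1}\cF(u)+O(1)]dt+A\eta\,dW$. Gronwall's inequality yields
\[
\|u(t+\varepsilon\tau)-\phi^\tau u(t)\|\le Cd_*\qquad(0\le\tau\le\tau_0).
\]
Iterating from $d(u(0))=0$, we obtain $d(u(t))\le C_1d_*<d_0$ for all $t\le T$.

\subsection*{The Equation of Motion}

By the implicit function theorem, the equation $\langle u,R'_z\rangle=0$ defines a smooth phase $z=\Theta(u)$ near the circle of bumps, and $\hat z=\Theta(u)$. It satisfies
\[
\Theta(U_z)=z,\qquad D\Theta(U_z)w=-\langle\psi_z,w\rangle,\qquad \|u-U_{\Theta(u)}\|\le Cd(u).
\]
Since $J*R'=U'$, $R'=2UU'/\chi$ and $\langle R',U\rangle=0$, we have $\langle\psi,\cL w\rangle=0$ for all $w$. Hence the function $D\Theta(u)\cF(u)$ and its derivative vanish at each $U_z$, so that $|D\Theta(u)\cF(u)|\le Cd(u)^2$. It\^o's formula gives
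\[
d\hat z=\Big\{D\Theta(u)\Big[J*\Big(\frac{q-1}\varepsilon\,r[u]\Big)+AU_{z_0}\Big]+O(d_*^2/\varepsilon+\eta^2)\Big\}dt+A\eta\,D\Theta(u)\,dW .
\]
Set $\hat z(s)=0$ for $s<0$. Integrating \eqref{eq:f} from the given initial condition, we find
\[
\frac{q-1}{\varepsilon}=\sum_j\kappa_j\int_{-\infty}^te^{-\lambda_j(t-s)}R_{\hat z(s)}\,ds+O(d_*).
\]

Let $\sigma_t^2\,dt$ be the quadratic variation of $D\Theta(u)\,dW$. Because $\nu\langle\psi,J*\psi\rangle=1$, we have $\sigma_t=1+O(d(u))$. Define $dB=\sigma_t^{-1}D\Theta(u)\,dW$ and $dN=A\eta(\sigma_t-1)\,dB$ until $d(u)$ first exceeds $C_1d_*$. Afterwards, put $dB=\langle\psi,dW\rangle$ and $dN=0$. By L\'evy's characterization, $B$ is a Brownian motion in a filtration that contains all of $\zeta$ at time $0$. It is therefore independent of $\zeta$. By the exponential martingale inequality, the oscillations of $B$ and $N$ on unit intervals of $[0,T]$ are at most $M$ and $C\eta d_*M\le C\Delta'$, respectively, except with probability $CTe^{-M^2/C}$. For large $K_0$, the total exceptional probability is at most $\varepsilon$.

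Replacing $u$ by $U_{\hat z}$ in the drift costs $O(d_*)$. We arrive at
\begin{equation}\label{eq:nl}
d\hat z=\Big\{-A\Gamma(\hat z-z_0)-\sum_j\kappa_j\int_{-\infty}^te^{-\lambda_j(t-s)}\Phi\big(\hat z(t)-\hat z(s)\big)ds+O(\Delta')\Big\}dt+A\eta\,dB+dN,
\end{equation}
where
\[
\Gamma(y)=\langle\psi,U(\cdot+y)\rangle,\qquad \Phi(y)=\nu^{-1}\langle U'R,R(\cdot+y)\rangle .
\]
These functions are odd, smooth and bounded, with $\Gamma(y)=y+O(|y|^3)$ and $\Phi(y)=\mu y+O(|y|^3)$.

We note in passing that, without the input and the error terms, $\hat z=vt$ solves \eqref{eq:nl} if $v+\sum_j\kappa_j\int_0^\infty e^{-\lambda_js}\Phi(vs)\,ds=0$. The left side has slope $AZ(0)$ at $v=0$ and tends to infinity. It thus has a positive root when $Z(0)<0$.

\subsection*{Comparison with the Linear System}

The vector $(\theta-\zeta,e_1,\dots,e_n)$ solves an equation $dX=\mathsf A X\,dt+d\Xi$, where $\Xi$ is linear in $(\zeta,B)$. The characteristic polynomial of $\mathsf A$ is $A(1+sZ(s))\prod_j(s+\lambda_j)$, so $e^{t\mathsf A}$ decays exponentially. For such an equation with $X(0)=0$, integration by parts on each unit interval bounds $\sup|X|$ by $C$ times the largest oscillation of $\Xi$ on a unit interval. Hence $|\theta-\zeta|\le CM$.

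Until $|\hat z-\eta\theta|$ first reaches $\eta$, it follows that
\[
|\hat z-z_0|\le C\eta M,\qquad |\hat z(t)-\hat z(s)|\le C\eta M(1+t-s)\quad(s\le t).
\]
Linearizing $\Gamma$ and $\Phi$ in \eqref{eq:nl} then costs $O(\eta^3M^3)=O(\Delta')$. The quantities
\[
\hat e_j(t)=\lambda_j\int_{-\infty}^te^{-\lambda_j(t-s)}\big(\hat z(t)-\hat z(s)\big)ds
\]
satisfy $d\hat e_j=d\hat z-\lambda_j\hat e_j\,dt$. So $(\hat z-\eta\theta,\hat e_1-\eta e_1,\dots,\hat e_n-\eta e_n)$ solves the same linear equation, forced by $O(\Delta')dt+dN$. Therefore $|\hat z-\eta\theta|\le C\Delta'\le CK_0c\eta$. For small $c$ this is less than $\eta$, and the bound extends to $[0,T]$. This proves the first assertion of Theorem~\ref{thm:red}.

\stepcounter{section}
\section*{Appendix C: The Errors of the Network and of the Ideal Observer}

For $H\in\cH$, write $\mathbf e(H)=\big(H,\,(e^{i\omega\delta}-H)\sqrt S/\omega\big)$, so that $E_\delta(H)=\|\mathbf e(H)\|^2$ in $L^2(d\omega/2\pi)^2$. The vectors $\mathbf e(H)$ of finite norm form a closed affine set, which contains $\mathbf e(1/(1+s))$. Its element of least norm, $\mathbf e_*=\mathbf e(H_*)$, satisfies $\langle\mathbf e(H),\mathbf e_*\rangle=\|\mathbf e_*\|^2$. Consequently
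\begin{equation}\label{eq:pyth}
E_\delta(H)=E_\delta^*+\int|H-H_*|^2F\dw,\qquad F:=1+S/\omega^2 .
\end{equation}

Let $dy=\zeta\,dt+dB$, and let $h\in L^2[0,t]$ have Laplace transform $H$. By the spectral representation of $\zeta$, the estimator $\int_0^th(t-s)\,dy(s)$ of $\zeta(t+\delta)$ has mean square error $\|\mathbf e_t\|^2$, where
\begin{equation}\label{eq:et}
\mathbf e_t=\big(H,\ (e^{i\omega\delta}-H-k_te^{-i\omega t})\sqrt S/\omega\big),\qquad k_t=1-H(0).
\end{equation}

\subsection*{The Variance in Theorem~\ref{thm:red}}

The variable $\theta(t)$ is such an estimator, with $h$ the restriction to $[0,t]$ of the impulse response $h_Z$ of $H_Z$. This response decays exponentially and has integral $1$. The components of $\mathbf e_t-\mathbf e(H_Z)$ are
\[
-\int_t^\infty h_Z(s)e^{-i\omega s}ds\qquad\text{and}\qquad\frac{\sqrt S}{\omega}\int_t^\infty h_Z(s)(e^{-i\omega s}-e^{-i\omega t})\,ds .
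\]
The last integral is at most $Ce^{-t/C}\min(|\omega|,1)$ in modulus, so both components tend to $0$ in $L^2$. The variance of the centered Gaussian variable $\theta(t)-\zeta(t+\delta)$ thus tends to $E_\delta(H_Z)$.

\subsection*{Proof of Theorem~\ref{thm:ideal}}

Fix $t$, and compare \eqref{eq:Y} with the linear model $dY=(U-\eta\zeta U')dt+\eta\,dW$. Since $U_z=J*R_z$, the map $z\mapsto U_z$ is smooth into the Cameron--Martin space of $W(1)$. In that norm, $\|U_z-U+zU'\|\le Cz^2$. Conditioning on $\zeta$ and using the Cameron--Martin formula, we bound the relative entropy between the two laws of $(\zeta,Y|_{[0,t]})$ by $C\eta^2\int_0^t\mathbb E\,\zeta(s)^4ds$. By Pinsker's inequality, their distance in total variation tends to $0$. We may therefore use the linear model.

In that model, $y(s)=-\eta^{-1}\langle\psi,Y(s)-sU\rangle$ satisfies $dy=\zeta\,ds+dB$ with $B=-\langle\psi,W\rangle$. The remaining data are $W-U'\langle\psi,W\rangle$. They are independent of $(\zeta,B)$, because $\nu J*\psi=U'$. Given the data, $\zeta(t+\delta)$ is thus Gaussian, with variance $P_t=\min_h\|\mathbf e_t\|^2$. Lift $\tilde z_\eta$ to $(-L/2,L/2]$. On the event $|\eta\zeta(t+\delta)|\le L/4$, whose probability tends to $1$, a circular error of at most $x\eta<L/4$ is also an error of at most $x\eta$ on the line. Among intervals of a given length, the centered one has the largest Gaussian measure. So the inner upper limit in the theorem is at most $\mathbb P(|N(0,P_t)|\le x)$.

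It remains to show that $\liminf P_t\ge E_\delta^*$. Take $t\to\infty$ along a sequence on which $\|\mathbf e_t\|$ is bounded. Restricting \eqref{eq:et} to a set of finite positive measure on which $S/\omega^2$ is bounded below shows that $k_t$ is bounded. Put $\tilde H=H+k_te^{-st}/(1+s)\in\cH$. Then
\[
\mathbf e_t=\mathbf e(\tilde H)-k_te^{-i\omega t}\,\frac{(1,\ i\sqrt S)}{1+i\omega}.
\]
The last fraction is a fixed square-integrable vector. By the Riemann--Lebesgue lemma, $\langle\mathbf e_t,\mathbf e_*\rangle\to\|\mathbf e_*\|^2$. The Cauchy--Schwarz inequality completes the proof.

\subsection*{Proof of Lemma~\ref{lem:dec}}

Put $v=\log|1-H|^2+2\Re H$, so that $v\le|H|^2$. The integrand of $E_0(H)$ equals
\[
F|1-H|^2-1+2\Re H=\log F+\varphi\big(F|1-H|^2\big)+v .
\]
Poisson's inequality for $\log|1-H|$ and Poisson's formula for $\Re H$ give, for $x>0$,
\[
\pi x\,v(x)\le\int v(i\omega)\frac{x^2}{x^2+\omega^2}\,d\omega .
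\]
As $x\to\infty$ we have $v(x)=O(|H(x)|^2)=o(1/x)$. Hence $\int v(i\omega)\,d\omega\ge0$, and $E_0(H)\ge I$.

For $H=H_Z$ we have $1-H=s/\Psi$, so the middle term integrates to $\cD(S_Z)$. Write $1-H=\prod_l(s-z_l)/(s-p_l)$, with $\Re p_l<0$. Direct integration gives
\begin{equation}\label{eq:bode}
\int\log|1-H|^2\dw=\sum_l\big(|\Re z_l|-|\Re p_l|\big),\qquad \int2\Re H\dw=\sum_l(z_l-p_l).
\end{equation}
The sum of these two expressions is the last term of \eqref{eq:dec}.

\stepcounter{section}
\section*{Appendix D: The Correspondence between Synapses and Stimuli}

\subsection*{The Sign Rule}

Let $\Psi$ have the form \eqref{eq:Psi}, with distinct $\rho_j\ge0$ and all zeros in $\Re s<0$. Then $\Psi>0$ on $(0,\infty)$. The function $\Psi(s)\Psi(-s)+s^2$ is even, rational and bounded at infinity. Its partial fractions give
\begin{equation}\label{eq:sign}
|\Psi(i\omega)|^2-\omega^2=\text{const}+\sum_j\frac{m_j}{\omega^2+\rho_j^2},\qquad
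m_j=\begin{cases}2\rho_j\Psi(\rho_j)\,w_j,&\rho_j>0,\\ w_j^2,&\rho_j=0.\end{cases}
\end{equation}
In particular, $m_j$ and $w_j$ have the same sign when $\rho_j>0$.

\begin{lemma}\label{lem:implicit}
For every stable network that is depressing or facilitating, there is a function $\hat S>-\omega^2$ of the form \eqref{eq:sign} with $E_0(H_Z)\ge I+\cD(\hat S)$. Its coefficients $m_j$ are positive in the depressing case and negative in the facilitating case.
\end{lemma}

\begin{proof}
In either case, $Z$ is strictly monotone on each real interval free of poles. It has $n$ real simple zeros $-\rho_j$, which interlace with the poles. Thus $\Psi=s+1/Z$ has the form \eqref{eq:Psi}, with $w_j=1/Z'(-\rho_j)$.

For a facilitating network, all $\rho_j>0$ and all $w_j<0$. For a depressing network, all $w_j>0$, and only the largest zero $p$ of $Z$ can be non-negative. It is positive exactly when $Z(0)<0$. Unless $p>0$, we take $\hat S=S_Z$ and apply \eqref{eq:sign} and \eqref{eq:dec}.

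If $p>0$, put $\hat\Psi=\Psi\cdot(s-p)/s$. This moves the pole at $p$ to $0$, keeps the zeros, and multiplies the other residues by $(\rho_j+p)/\rho_j>0$. By \eqref{eq:sign}, the function $\hat S=|\hat\Psi|^2-\omega^2$ has positive coefficients. Since $\omega^2+\hat S=(\omega^2+S_Z)(1+p^2/\omega^2)$, we have
\[
\cD(\hat S)\le\cD(S_Z)+\int\log(1+p^2/\omega^2)\dw=\cD(S_Z)+p .
\]
The term $2p$ in \eqref{eq:dec} covers this increase.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}

By \eqref{eq:sign}, the $w_j$ have the common sign of the $m_j$. The first formula of \eqref{eq:bode}, applied to $s/\Psi$, gives $b=I>0$. The function $\ell$ is monotone, with $\ell(0)=b$ and $\ell(\infty)=\Psi(0)>0$. Hence $\ell>0$.

The Laplace transforms of $\ell$ and $\ell(\cdot+\delta)$ are $\Lambda=g_0/s=\Psi/s-1$ and $\Lambda_\delta=g_\delta/s$. By analytic continuation,
\begin{equation}\label{eq:shift}
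\Lambda(s)=\int_0^\delta\ell(t)e^{-st}dt+e^{-s\delta}\Lambda_\delta(s)
\end{equation}
away from the poles. Equation \eqref{eq:Zd} reads $Z_\delta=(1+\Lambda-\Lambda_\delta)/g_\delta$. It follows that
\begin{equation}\label{eq:Hd}
H_{Z_\delta}=g_\delta/\Psi=\Lambda_\delta/(1+\Lambda).
\end{equation}

\emph{Realization.} The residues of $g_\delta$ have one sign, and both $g_\delta(\infty)=\ell(\delta)$ and $g_\delta(0)=\ell(\infty)$ are positive. So $g_\delta$ has $n$ simple negative zeros $-\lambda_j$, at which $g_\delta'$ has the sign opposite to that of the $w_j$. The function $Z_\delta$ is finite at each $-\rho_j$, so its only possible poles are the $-\lambda_j$. By \eqref{eq:shift}, its residue there is
\[
\frac{1+\Lambda(-\lambda_j)}{g_\delta'(-\lambda_j)}=\frac{1+\int_0^\delta\ell(t)e^{\lambda_jt}dt}{g_\delta'(-\lambda_j)} .
\]
The numerator is positive. Thus $Z_\delta$ has the form \eqref{eq:Z}, with $A=\ell(\delta)$ and with all $c_j$ of the sign opposite to that of the $m_j$. By \eqref{eq:Hd}, the network is stable. The assertions for $\delta=0$ follow from $Z_0=1/(\Psi-s)$.

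\emph{Optimality.} On the imaginary axis, $F=(1+\Lambda(s))(1+\Lambda(-s))$. By \eqref{eq:shift} and \eqref{eq:Hd},
\[
\Omega(s):=H_{Z_\delta}F-e^{s\delta}(F-1)=-\big(1+\Lambda(-s)\big)\int_0^\delta\ell(t)e^{s(\delta-t)}dt-e^{s\delta}\Lambda(-s).
\]
Hence $s\Omega/(s-1)$ belongs to the Hardy space of the left half-plane. Let $H\in\cH$ have finite error, and put $D=H-H_{Z_\delta}$. Then $\int|D|^2F\,d\omega<\infty$. Since $S(0)>0$ and $s/(1+s)$ is an outer function, $D(1+s)/s$ belongs to $\cH$. The two Hardy spaces are orthogonal, so $\int\overline D\,\Omega\,d\omega=0$. This is the cross term in $E_\delta(H_{Z_\delta}+D)$. Therefore $E_\delta(H)\ge E_\delta(H_{Z_\delta})$.

\subsection*{Proof of Theorem~\ref{thm:class}}

\emph{Approximation of the spectrum.} Every $S$ is a limit in $L^1(d\omega/(1+\omega^2))$ of spectra $S_l$ of the form \eqref{eq:fin}. Indeed, positive even functions that are continuous on $\R\cup\{\infty\}$ approximate $S$. They are uniform limits of polynomials in $1/(1+\omega^2)$, and each power is a uniform limit of divided differences of $1/(\rho^2+\omega^2)$. If the stimulus is inertial or elastic, we instead discretize the measure in \eqref{eq:classes} and add a small constant. All the $m_j$ are then positive or negative, respectively.

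For $t>0$ and $x\ge0$ we have $\log(1+(t+x)/\omega^2)\le\log(1+t/\omega^2)+x/(\omega^2+t)$. Writing $I_l$ for the value of $I$ at $S_l$, we deduce that
\begin{equation}\label{eq:approx}
\max\big\{\cD(S_l+t),\,|I_l-I|\big\}\le\sqrt t+2\int\frac{|S_l-S|}{\omega^2+t}\dw .
\end{equation}
The right side tends to $0$ when $l\to\infty$ and then $t\to0$.

\emph{Part (a).} Let $\Psi$ be the factor \eqref{eq:Psi} of $S_l+t$. As before, $b>0$. On the imaginary axis $|s/\Psi|<1$, and by the maximum principle the same holds for $\Re s>0$. Thus $Z=1/(\Psi-s)$ has no pole in $\Re s\ge0$, and $Z(\infty)=1/b$. By Lemma~\ref{lem:dec}, $E_0(H_Z)=I+\cD(S_l+t)$.

The poles of this $Z$ may be complex. However, on $\Re s\ge0$ it is a uniform limit of real polynomials in $1/(s+1)$. By divided differences, it is then a uniform limit of functions $\tilde Z$ of the form \eqref{eq:Z}. We have
\[
1+s\tilde Z=(1+sZ)\big[1+(\tilde Z-Z)\,sH_Z\big],
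\]
and $sH_Z$ is bounded on $\Re s\ge0$. So $\tilde Z$ is eventually stable, and $H_{\tilde Z}/H_Z\to1$ uniformly. Since $(1-H_{\tilde Z})/s=\tilde ZH_{\tilde Z}$, dominated convergence gives $E_0(H_{\tilde Z})\to E_0(H_Z)$. By \eqref{eq:approx}, networks achieve errors arbitrarily close to $I$. Together with Lemma~\ref{lem:dec}, this proves $E_0^*=I$ and (a).

\emph{Sufficiency in (b) and (c).} Theorem~\ref{thm:exact} provides a network of the required type with implicit spectrum $S_l+t$ and with all zeros of $Z$ negative. Its error for the stimulus $S$ is $I+\cD(S_l+t)$, and \eqref{eq:approx} applies.

\emph{Necessity in (b) and (c).} We use the following form of Loewner's theorem (Schilling, Song, and Vondra\v cek 2012, Chapters 7 and 12). A non-negative function on $(0,\infty)$ is operator decreasing if and only if it has the form $a_0+a_1/x+\int(x+y)^{-1}m(dy)$. It is operator increasing if and only if it has the form $a_0+a_1x+\int x(x+y)^{-1}m(dy)$. Here $a_0,a_1\ge0$, and $m$ is a non-negative measure on $(0,\infty)$.

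If one of the two classes is optimal, Lemma~\ref{lem:implicit} gives functions $\hat S_l$ with $\cD(\hat S_l)\to0$. Along a subsequence, $\hat S_l\to S$ almost everywhere. As functions of $x=\omega^2$, the $\hat S_l$ are convex and operator decreasing in the depressing case, and concave and operator increasing in the facilitating case. Convexity or concavity upgrades the convergence to all $x>0$. Operator monotonicity passes to pointwise limits, so $S\ge0$ has the corresponding representation. The integrability of $S/(1+\omega^2)$ forces $a_1=0$, which gives \eqref{eq:classes}.

\emph{Part (d).} If static networks are optimal, then the stimulus is both inertial and elastic, so $S$ is constant. If $S$ is constant, the gain $A=\sqrt S$ gives $\cD(S_Z)=0$.

\stepcounter{section}
\section*{Appendix E: Comparison with Static Synapses}

\subsection*{Proof of Theorem~\ref{thm:dich}}

The bracket in \eqref{eq:stat} equals $I+\cD(A^2)$. It tends to infinity with $A$, and it tends to $I+\cD(0)$ as $A\to0$, by monotone convergence. Hence $\Es=I+\min_{y\ge0}\cD(y)$, where $y$ ranges over constants.

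For a network of the wrong type, the function $\hat S$ of Lemma~\ref{lem:implicit} and the spectrum $S$ are monotone on $(0,\infty)$ in opposite directions. Therefore $\min(S,\hat S)(\omega)\le\max(S,\hat S)(\omega')$ for all $\omega,\omega'>0$. The constant $y=\inf_\omega\max(S,\hat S)\ge0$ thus lies between $S(\omega)$ and $\hat S(\omega)$ at every $\omega$. The derivative of the integrand of $\cD$ with respect to $\hat S$ is $(\hat S-S)/(\omega^2+\hat S)^2$. So moving $\hat S$ towards $S$ lowers the integrand, and
\[
E_0(H_Z)\ge I+\cD(\hat S)\ge I+\cD(y)\ge\Es .
\]

Now let $S$ be monotone and not constant, and let $y$ be a minimizing constant. Suppose first that $y>0$. Then $\int(y-S)(\omega^2+y)^{-2}d\omega=0$, and
\[
\frac{d}{dt}\,\cD\Big(y+\frac t{1+\omega^2}\Big)\Big|_{t=0}=\int\frac{y-S}{(\omega^2+y)^2}\,\frac1{1+\omega^2}\dw .
\]
By Chebyshev's covariance inequality, this is negative if $S$ is non-increasing and positive if $S$ is non-decreasing. Thus $\cD$ is lowered by a small $t>0$ in the first case and by a small $t<0$ in the second. By Theorem~\ref{thm:exact}, the perturbed spectrum is the implicit spectrum of a network that is not mobile and has one component of the asserted type. Equation \eqref{eq:dec} gives the claim.

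If $y=0$, then $\int S\omega^{-2}d\omega<\infty$, so $S$ must be non-decreasing. The right derivative of $\cD(t\omega^2/(1+\omega^2))$ at $t=0$ is $-\int S\omega^{-2}(1+\omega^2)^{-1}d\omega/2\pi<0$. Adding a constant $y'>0$ to this trial spectrum raises $\cD$ by at most $\sqrt{y'}$. For small $t$ and then small $y'$, Theorem~\ref{thm:exact} supplies the required facilitating network.

\subsection*{Proof of Theorem~\ref{thm:gain}}

(a) First let $S$ be elastic and of the form \eqref{eq:fin}. Then $E_0^*=b$, all $w_j<0$, and
\[
g_0(s)=\Psi(0)+\sum_j\frac{|w_j|}{\rho_j}\,\frac{s}{s+\rho_j},\qquad g_0(\infty)=b .
\]
So $g_0/b$ is a convex combination of $1$ and the functions $s/(s+\rho_j)$. On the imaginary axis, each of these lies on the circle with center $1/2$ and radius $1/2$. Hence $|g_0(i\omega)-b/2|\le b/2$. By \eqref{eq:pyth} and \eqref{eq:Hd}, the static network with $A=b/2$ has error
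\[
b+\int\frac{|g_0(i\omega)-A|^2}{\omega^2+A^2}\dw\le b+\frac{b^2/4}{2A}=\frac54\,b .
\]
For a general elastic $S$, apply this to the $S_l$ of Appendix D. By \eqref{eq:approx}, the gains $I_l/2$ tend to $I/2>0$, and the bracket in \eqref{eq:stat} passes to the limit.

For $S=16\omega^2/(\omega^2+9)$ we have $I=5-3=2$, while $\Es=\min_A[A/2+8/(A+3)]=5/2$.

(b) For a facilitating network, $1+sZ$ increases on each real interval free of poles, and has $n+1$ negative zeros. So $H_Z(s)=\sum_l\pi_l\,a_l/(s+a_l)$, with $a_l,\pi_l>0$ and $\sum_l\pi_l=1$. For $\omega>0$, adding the real and imaginary parts of $1-H_Z(i\omega)$ gives
\[
\sqrt2\,|1-H_Z(i\omega)|\ge\sum_l\pi_l\frac{\omega^2+\omega a_l}{\omega^2+a_l^2}\ge\sum_l\pi_l\frac{\omega}{\omega+a_l}=1-H_Z(\omega).
\]
Let $A'=2\int|H_Z(i\omega)|^2d\omega/2\pi$. The Cauchy--Schwarz inequality gives $H_Z(A')\le1/2$. On $[0,\infty)$ the function $1-H_Z$ is increasing and concave, and it vanishes at $0$. Hence
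\[
|1-H_Z(i\omega)|^2\ge\frac18\min\Big(1,\frac{\omega^2}{A'^2}\Big)\ge\frac18\,\frac{\omega^2}{\omega^2+A'^2}.
\]
The static network with gain $A'$ thus has the same first term in \eqref{eq:E}, and at most eight times the second.

(c) Attainment follows from Theorem~\ref{thm:exact}. We have $I\le\int\log(1+\omega^{-4})\,d\omega/2\pi=\sqrt2$. On the other hand, $\Es=\min_A[A/2+1/(2A\rho(A+\rho))]$ tends to infinity as $\rho\to0$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Deneve, S., J.-R. Duhamel, and A. Pouget (2007). Optimal sensorimotor integration in recurrent cortical networks: a neural implementation of Kalman filters. \emph{J. Neurosci.} 27, 5744--5756.
\item Deneve, S., P. E. Latham, and A. Pouget (1999). Reading population codes: a neural implementation of ideal observers. \emph{Nat. Neurosci.} 2, 740--745.
\item Freudenberg, J. S. and D. P. Looze (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Trans. Automat. Control} 30, 555--565.
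\item Fung, C. C. A., K. Y. M. Wong, H. Mao, and S. Wu (2015). Fluctuation-response relation unifies dynamical behaviors in neural fields. \emph{Phys. Rev. E} 92, 022801. arXiv:1409.2114.
\item Fung, C. C. A., K. Y. M. Wong, H. Wang, and S. Wu (2012). Dynamical synapses enhance neural information processing: gracefulness, accuracy and mobility. \emph{Neural Comput.} 24, 1147--1185. arXiv:1104.0305.
\item Fung, C. C. A., K. Y. M. Wong, and S. Wu (2010). A moving bump in a continuous manifold: a comprehensive study of the tracking dynamics of continuous attractor neural networks. \emph{Neural Comput.} 22, 752--792. arXiv:0808.2341.
\item Fung, C. C. A., K. Y. M. Wong, and S. Wu (2012). Delay compensation with dynamical synapses. \emph{Adv. Neural Inf. Process. Syst.} 25, 1088--1096.
\item Inglis, J. and J. MacLaurin (2016). A general framework for stochastic traveling waves and patterns, with application to neural field equations. \emph{SIAM J. Appl. Dyn. Syst.} 15, 195--234.
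\item Itakura, F. and S. Saito (1968). Analysis synthesis telephony based on the maximum likelihood method. \emph{Proc. 6th Int. Congress on Acoustics}.
\item Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1587--1628.
\item Kilpatrick, Z. P. (2018). Synaptic mechanisms of interference in working memory. \emph{Sci. Rep.} 8, 7879. arXiv:1706.05395.
\item Kutschireiter, A., M. A. Basnak, R. I. Wilson, and J. Drugowitsch (2023). Bayesian inference in ring attractor networks. \emph{Proc. Natl. Acad. Sci. USA} 120, e2210622120.
\item Okabe, Y. (1986). On KMO-Langevin equations for stationary Gaussian processes with T-positivity. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA} 33, 1--56.
\item Pfister, J.-P., P. Dayan, and M. Lengyel (2010). Synapses with short-term plasticity are optimal estimators of presynaptic membrane potentials. \emph{Nat. Neurosci.} 13, 1271--1275.
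\item Rogers, L. C. G. (1983). Wiener--Hopf factorization of diffusions and L\'evy processes. \emph{Proc. London Math. Soc.} 47, 177--191.
\item Schilling, R. L., R. Song, and Z. Vondra\v cek (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.
\item Seeholzer, A., M. Deger, and W. Gerstner (2019). Stability of working memory in continuous attractor networks under the control of short-term plasticity. \emph{PLoS Comput. Biol.} 15, e1006928.
\item Tsodyks, M., K. Pawelzik, and H. Markram (1998). Neural networks with dynamic synapses. \emph{Neural Comput.} 10, 821--835.
\item Varela, J. A., K. Sen, J. Gibson, J. Fost, L. F. Abbott, and S. B. Nelson (1997). A quantitative description of short-term plasticity at excitatory synapses in layer 2/3 of rat primary visual cortex. \emph{J. Neurosci.} 17, 7926--7940.
\item Wiener, N. (1949). \emph{Extrapolation, Interpolation, and Smoothing of Stationary Time Series}. MIT Press.
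\item Wilson, R. C. and L. H. Finkel (2009). A neural implementation of the Kalman filter. \emph{Adv. Neural Inf. Process. Syst.} 22.
\item Yovits, M. C. and J. L. Jackson (1955). Linear filter optimization with game theory considerations. \emph{IRE National Convention Record}, Part 4, 193--199.
\end{list}

\end{document}
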